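# BIRTHDAYS IN THE CROWD: FALSE DISCOVERY RATES WHEN ONLY THE ANNOTATORS ARE INDEPENDENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Crowd labels can be selected by turning each vote count into a randomized Poisson p-value and applying the Benjamini–Hochberg (BH) procedure. The existing false discovery rate (FDR) guarantee needs independence or positive dependence across labels. A crowd offers a different kind of independence: annotators work separately, but the marks made by one annotator can be related in any way. We determine what this structure guarantees. With at most $M$ annotators per object, the worst-case FDR inflation is exactly the birthday number $B_M$, the expected number of uniform draws from $M$ days until a day repeats. For three annotators it is $26/9$, however many labels are tested. For randomly sampled panels, the worst-case FDR at level $q$ has order $q\min\{\sqrt M,\log(e/q)\}$, and its supremum over $M$ is asymptotic to $q\log(1/q)$. The inflation comes from fixing the panel size. A Poisson number of annotators restores exact control, and discarding about $\sqrt M$ ballots at random restores it within a factor of two.

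## 1 INTRODUCTION

An annotator's mistakes come in groups. Someone who misreads a comment marks several wrong labels and omits the right ones. Someone who loses attention does so for many objects in a row. In a single-choice interface, each vote for one label is withheld from all the others. The support counts of different labels are therefore dependent even when annotators never communicate.

Anonymous (2027) selects valid labels by testing each object–label pair with a randomized Poisson p-value and applying BH (Benjamini & Hochberg, 1995). That guarantee assumes that the p-values are independent, or positively regression dependent on the nulls (PRDS). A task designer can keep annotators apart, but cannot make one person's marks independent. This raises a question: *what does independence between annotators guarantee on its own?*

### 1.1 Our Contributions

We first find the exact worst-case inflation at every depth (Theorem 2). It is

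$$B_M:=\sum_{k=0}^{M}\frac{(M)_k}{M^k}=\sqrt{\frac{\pi M}{2}}+\frac23+o(1),\qquad (M)_k:=M(M-1)\cdots(M-k+1),$$

which is one plus Ramanujan's $Q$-function (Flajolet et al., 1995). The upper bound allows annotators of different reliability and any assignment of annotators to objects. With exact binomial p-values the answer is $M+1$, so the Poisson approximation itself protects against dependence.

We then show that deep panels cannot make matters arbitrarily bad (Theorem 3). We obtain the order of the worst-case FDR jointly in $M$ and $q$, and its leading constant at unrestricted depth. Finally, we remove the inflation by randomizing the panel size, and determine up to constants how much randomization is needed (Theorem 4).

### 1.2 Related Work

**General dependence.** For $H$ arbitrarily dependent valid p-values, the inflation is at most $\sum_{k\le H}1/k$ (Benjamini & Yekutieli, 2001), and this is attained (Guo & Rao, 2008). Li & Zhang (2027) show that conditional independence does not remove this factor at small levels. Döhler (2018) adapts the correction to discrete nulls by changing the critical values. Our bounds concern unmodified BH and do not involve $H$.

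**Dimension-free bounds.** Su (2018) proves the asymptotically sharp bound $q\log(e/q)$ when the nulls are positively dependent among themselves. Vote counts need not satisfy this condition. For Gaussian statistics, Dobriban (2026), Lei (2026) and Lyu & Wang (2026) exhibit inflation, and Wei (2026) proves uniform bounds. These results do not transfer to counts, since we allow arbitrarily many tests at a fixed depth.

**Borrowed ideas.** Using non-nulls to steer the BH threshold appears in Guo & Rao (2008) and Su (2018). There the non-null p-values may be arbitrary functions of the nulls, whereas ours must come from sums of independent votes. We also use Su's reduction to the null p-values, the monotonicity argument behind PRDS (Benjamini & Yekutieli, 2001; Blanchard & Roquain, 2008), and standard Poissonization (Mitzenmacher & Upfal, 2005). The first step of Theorem 2 is a version of the e-value bound of Wang & Ramdas (2022).

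## 2 Problem Formulation

There are $H$ object–label pairs, partitioned into *batches*. A batch may be one object or the whole table. Batch $b$ has its own panel of $M_b$ annotators, each of whom returns a *ballot*: the subset of the batch that they mark.

**Assumption (Independent annotators).** All ballots are independent, and those within a batch have a common law. That law is arbitrary.

The support $S_h$ counts the ballots that mark pair $h$. Each pair has a fixed working mean $\lambda_h>0$. Invalid pairs, $h\in\mathcal H_0$, have $\mathbb E S_h\le\lambda_h$, and valid pairs have $\mathbb E S_h>\lambda_h$. We thus take calibration as given and study dependence alone.

Let $f_\lambda$ be the Poisson mass function and $\pi_\lambda(s):=\Pr\{\mathrm{Pois}(\lambda)\ge s\}$. With independent uniform variables $U_h$, the p-values of Anonymous (2027) are

$$P_h:=\pi_{\lambda_h}(S_h)-U_hf_{\lambda_h}(S_h).$$

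BH at level $q\in(0,1)$ selects $\widehat{\mathcal R}=\{h:P_h\le qR/H\}$, where $R$ is the largest integer such that at least $R$ p-values are at most $qR/H$. Write $\mathrm{FDP}=|\widehat{\mathcal R}\cap\mathcal H_0|/(R\vee1)$ and $\mathrm{FDR}=\mathbb E\,\mathrm{FDP}$. Our target is

$$W_M(q):=\sup\mathrm{FDR},$$

taken over all $H$, batches, ballot laws and working means with every $M_b\le M$.

### 2.1 Why Independent Annotators Are Not Enough

Suppose each annotator is careless with probability $\varepsilon$. A careless annotator adds votes to invalid labels and withholds them from valid ones. The BH threshold can then fall in step with the null p-values.

**Proposition 1 (Careless-annotator lower bound).** *Let $1\le m\le M$, $\varepsilon\in(0,1)$ and $J\sim\mathrm{Bin}(m,\varepsilon)$. Consider single batches with $m$ annotators, each of whom marks each invalid pair $h$ with probability $\lambda_h/M$. Over these instances,*

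$$\sup\mathrm{FDR}\ \ge\ \mathbb E\min\Big\{1,\frac{q\,J!}{(M\varepsilon)^J}\Big\}.\tag{1}$$

*After division by $q$, the right side tends to $\sum_{k=0}^m(m)_k/M^k$ as $q\to0$ and then $\varepsilon\to0$.*

## 3 Worst-Case FDR and Its Control

### 3.1 The Exact Inflation at Fixed Depth

**Theorem 2 (Birthday bound).** *Suppose only that each invalid $S_h$ is a sum of at most $M$ independent Bernoulli variables, with $\mathbb ES_h\le\lambda_h$. Under any joint law of the counts, BH satisfies*

$$\mathrm{FDR}\le B_M\,q.$$

*The same holds for weighted BH with fixed weights summing to $H$. The constant is optimal: $\lim_{q\to0}W_M(q)/q=B_M$ for every $M$.*

Running BH at level $q/B_M$ therefore controls the FDR at $q$, and no larger constant multiple of $q$ does so at every level.

### 3.2 Deep Panels

Although $B_M\to\infty$, the worst-case FDR at a fixed small level stays small.

**Theorem 3 (Worst-case FDR at every depth).** *There is an absolute constant $c>0$ such that, for all $M$ and $q$,*

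$$c\,q\min\{\sqrt M,\log(e/q)\}\ \le\ W_M(q)\ \le\ q\min\{B_M,\,2\log(e/q)\}.\tag{2}$$

*Moreover,*

$$\sup_M W_M(q)=(1+o(1))\,q\log(1/q)\qquad(q\to0).\tag{3}$$

*If every pair is invalid, then $\mathrm{FDR}\le4q$ at every depth.*

By (3), arbitrary dependence within ballots costs no more, to first order, than Su's worst case for independent nulls.

### 3.3 Random Panel Sizes

In a panel of fixed size, an additional ballot for $h$ must replace a ballot that did not mark $h$. In a Poisson panel, nothing is replaced.

**Theorem 4 (Control by randomizing the panel).**

I. *If the panel sizes are independent Poisson variables and $\mathbb ES_h\le\lambda_h$ on $\mathcal H_0$, then $\mathrm{FDR}\le q|\mathcal H_0|/H$ for all ballot laws.*

II. *Let every panel have size $M$. Fix $\mu>0$ and a nonempty $I\subseteq\{0,\dots,M\}$. Independently in each batch, draw $N$ from $\mathrm{Pois}(\mu)$ conditioned on $I$, and keep $N$ ballots at random. With working means $\lambda_h\mu/M$,*

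$$\mathrm{FDR}\le q/\Pr\{\mathrm{Pois}(\mu)\in I\}.$$

*For $\mu=M$ and $I=\{0,\dots,M\}$, this is at most $2q$, and $M/B_M$ ballots per batch are discarded on average.*

III. *Let $0\le d\le\sqrt M$ be an integer smaller than $M$. Consider rules that discard a data-independent random number, at most $d$, of the $M$ ballots and keep the working means. The smallest achievable worst case of $\mathrm{FDR}/q$, over instances and levels, lies between $\sqrt M/(8(d+1))$ and $6\sqrt M/(d+1)$.*

Taking $\mu=M-M^{2/3}$ and $I=\{0,\dots,M\}$ in Part II gives $\mathrm{FDR}\le(1+o(1))q$ as $M\to\infty$, while discarding a vanishing fraction of the ballots.

## 4 Numerical Evaluation

We evaluate the formulas to answer two questions. No simulation is involved.

**Q1: Does the inflation occur at ordinary levels?** Yes. Taking $m=M=3$ and $\varepsilon=0.15$ in (1), and applying Theorem 2, gives $0.193<W_3(0.1)<0.289$.

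**Q2: What does protection cost?** The factors below hold for any number of pairs. For comparison, the harmonic correction is $11.3$ for the 46,532 pairs of the GoEmotions table in Anonymous (2027).

| Depth $M$ | 3 | 5 | 10 | 90 |
|---|---|---|---|---|
| Factor using all ballots, $B_M$ | 2.89 | 3.51 | 4.66 | 12.57 |
| Factor after discarding ($\mu=M$) | 1.55 | 1.62 | 1.72 | 1.89 |
| Mean number of ballots discarded | 1.04 | 1.42 | 2.15 | 7.16 |

## 5 Discussion

Independence between annotators suffices for FDR guarantees that do not depend on the number of labels. Shallow panels need only a small change of level, and deep panels can instead give up a few ballots.

Our worst cases are constructed, use pair-specific working means, and need not resemble typical tables. We do not address estimation of those means. Two questions remain open: the leading constant when $\log(1/q)$ and $\sqrt M$ are comparable, and whether the logarithmic bound extends to overlapping panels of non-identical annotators.

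## A NOTATION AND STANDARD FACTS

Write $L=\log(1/q)$, $\hat t=qR/H$ and $\pi_h=\pi_{\lambda_h}$. We use four facts.

- **(F1)** The ratio $\pi_\lambda(s+1)/\pi_\lambda(s)$ is nonincreasing in $s$ and at most $\lambda/(s+1)$.
- **(F2)** For integer $n$, $\mathrm{Pois}(n)$ has median $n$ (Choi, 1994).
- **(F3)** $\Pr\{\mathrm{Bin}(m,p)=s\}\le f_{mp}(s)/(1-p)$ for all $s$ (Dümbgen & Wellner, 2020).
- **(F4)** Given the counts, the $P_h$ are independent and uniform on $[\pi_h(S_h+1),\pi_h(S_h)]$. Hence $\Pr(P_h\le t\mid\text{counts})\le t/\pi_h(S_h)$.

## B ADDITIONAL THEORETICAL RESULTS

### B.1 Poisson and Fixed Panels

Let each $Q_h\in(0,\infty]$ be a nonincreasing function of $S_h+U_h$. One example is $P_h$. Put

$$Z(Q):=\sup_{t>0}\frac{\#\{h\in\mathcal H_0:Q_h\le t\}}{Ht}.$$

**Lemma 5 (One Poisson panel).** *Let the panel sizes be independent. Suppose the panel of $h$ has Poisson size and $\Pr(Q_h\le t)\le\beta t$ for all $t>0$. Then BH on $Q$ at any level $q>0$ satisfies $\mathbb E[\mathbb 1\{h\in\widehat{\mathcal R}\}/(R\vee1)]\le\beta q/H$.*

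*Proof.* In this batch, the ballots that mark $h$ and those that do not form independent Poisson processes. Represent the former as the first $S_h$ terms of an i.i.d. sequence. Condition on that sequence, all remaining ballots, and all other randomizers. The law of $w=S_h+U_h$ is unchanged, every coordinate of $Q$ is nonincreasing in $w$, and $R$ is nondecreasing in $w$.

Let $E$ be the set of $w$ at which $h$ is selected, and let $t^*=\sup_EQ_h$. For $w,w'\in E$,

$$Q_h(w')\le Q_h(w\wedge w')\le qR(w\wedge w')/H\le qR(w)/H.$$

Thus $1/R\le q/(Ht^*)$ on $E$, while $\Pr(E)\le\beta t^*$. □

**Lemma 6 (Return to fixed panels).** *Suppose that $\Pr(Q_h\le t)\le\beta t$ for all $t>0$ and $h\in\mathcal H_0$ when the panel sizes are independent $N_b\sim\mathrm{Pois}(\mu_b)$. Suppose also that $\Pr(N_b\ge M_b)\ge\kappa$. Then, with the fixed sizes $M_b$,*

$$\Pr\{Z(Q)\ge z\}\le4\beta/(\kappa^2z).$$

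*If $\beta=1$ and $\kappa=1/2$, then $\Pr\{Z(Q)\ge z\}\le4/z$ and $\mathbb E\min\{1,qZ(Q)\}\le2q\log(e/q)$.*

*Proof.* Let $Z'$ be the statistic for Poisson panels. Apply Lemma 5 at level $1/z$, with $Q_h=\infty$ on valid pairs. This gives $\Pr(Z'\ge z)\le\beta/z$.

Couple the two experiments through common ballot sequences and randomizers. Condition on the fixed-panel data, and take $t$ attaining $Z(Q)>0$. Among the pairs counted at $t$, let $X$ be the fraction in batches with $N_b\ge M_b$. Then $Z'\ge XZ(Q)$ and $\mathbb EX\ge\kappa$. Since $X\le1$, we have $\Pr(X\ge\kappa/2)\ge\kappa/2$, which proves the first bound.

If $\kappa=1/2$, then $X$ dominates a weighted average of independent fair coins, so $\Pr(X\ge1/2)\ge1/2$. This proves the second bound. The third follows from $\min\{1,qZ'\}\ge X\min\{1,qZ(Q)\}$ and $\mathbb E\min\{1,qZ'\}\le q\log(e/q)$. □

### B.2 A Lower Bound for Deep Panels

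**Proposition 7 (Tracking the worst object).** *Let $0<\lambda<M$, $N\sim\mathrm{Bin}(M,\lambda/M)$ and $t_s=\pi_\lambda(s)$. Let $C$ and $s_0<s_1\le s_2<M$ be positive integers with $t_{s_0}\ge2t_{s_1}$, $t_{s_1}\le q/2$ and $Ct_{s_2}\ge2q$. Then*

$$W_M(q)\ge q\Big(1-\frac{t_{s_1}}q\Big)\big(1-C\Pr\{N\ge s_0\}\big)\sum_{s=s_1}^{s_2}\frac{\Pr\{N=s\}}{t_s}.\tag{4}$$

*Proof.* **Step 1 (construction).** Use one batch. Each annotator errs on each of $C$ objects independently with probability $\lambda/M$. Let $N_i$ count the errors on object $i$. A group of *mass* $x$ has $\lfloor xH\rfloor$ pairs. Levels $s$ range over $s_1,\dots,s_2$. For small $\delta>0$, create the following groups.

- For each $i$, an invalid group of mass $\gamma=(1-t_{s_1}/q)/C$. It is marked by exactly those who err on $i$, and has working mean $\lambda$.
- For each $(i,s)$, a *switch* of mass $\delta_s=\delta(4C)^s$. It is marked by exactly those who do not err on $i$, and its working mean $\lambda'$ solves $\pi_{\lambda'}(M-s)=t_s$.
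- For each $s$, a *filler* marked by everyone, whose working mean $\lambda''$ solves $\pi_{\lambda''}(M)=t_s$. The fillers of levels at least $s$ have total mass $t_s/q-\gamma-C\sum_{j\ge s}\delta_j+\delta_s/2$.

Since $t_s<1/2$, (F2) gives $\lambda'<M-s<M-\lambda$ and $\lambda''<M$. Switches and fillers are therefore valid. For small $\delta$, their masses are positive and total at most $t_{s_1}/q$. Pad the table with never-marked invalid pairs whose working means make their p-values exceed $q$.

**Step 2 (fillers leave gaps).** Level-$s$ filler p-values are uniform on $[\ell_s,t_s]$, where $\ell_s=\pi_{\lambda''}(M+1)$. Let $\Gamma_n$ be the $n$th arrival of a unit-rate Poisson process. Then $\pi_\lambda(n)=\Pr(\Gamma_n\le\lambda)$ and $\pi_\lambda(n+1)=\mathbb E[\Gamma_n/n;\Gamma_n\le\lambda]$. Using $\mathbb E[\Gamma_s/s\mid\Gamma_M]=\Gamma_M/M$, we get

$$\ell_s=\mathbb E[\Gamma_s/s;\ \Gamma_M\le\lambda'']>\mathbb E[\Gamma_s/s;\ \Gamma_s\le\lambda]=t_{s+1}.$$

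The inequality holds because both events have probability $t_s$, and the second is the unique minimizer among such events.

**Step 3 (the threshold).** For $s_1\le k\le s_2$, let $E_k$ be the event that one $N_i$ equals $k$ and all others are below $s_0$. Condition on counts in $E_k$. As $H\to\infty$, the empirical distribution function of the p-values converges uniformly to a continuous $F$. Put $\Delta(t)=F(t)-t/q$. Invalid pairs contribute exactly $\gamma$ to $F$ throughout $[t_k,2t_{s_1}]$.

Every switch of level at least $k$ has p-values at most $t_k$. Hence $\delta_k/2\le\Delta(t_k)=O(\delta)$. For $s_1\le s<k$, the level-$s$ switch of the object with $k$ errors has p-values at least $t_s$. Since $C\sum_{j<s}\delta_j\le\delta_s/3$,

$$\Delta(t_s)\le\delta_s/2-\delta_s+\delta_s/3<0.$$

Switches contribute $O(\delta)$ to the slope of $F$. For $s_1\le s<k$, the slope of $\Delta$ is therefore $-1/q+O(\delta)$ on $[t_{s+1},\ell_s]$. By Step 2, it is positive on $[\ell_s,t_s]$ for small $\delta$. It is again $-1/q+O(\delta)$ on $[t_{s_1},2t_{s_1}]$. Thus $\Delta<0$ on $(t_k+O(\delta),2t_{s_1}]$.

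Every limit point of $\hat t$ is a zero of $\Delta$ and is at least $t_k$. If it is at most $t_k+O(\delta)$, the limiting FDP is $q\gamma/t_k-O(\delta)$. Otherwise it exceeds $2t_{s_1}$. The bound on the valid mass then gives a limiting FDP of at least $1/2\ge q\gamma/t_k$.

Finally, $\Pr(E_k)\ge C\Pr\{N=k\}(1-C\Pr\{N\ge s_0\})$. Sum over $k$, apply Fatou's lemma, and let $\delta\to0$. □

## C PROOFS OF THEORETICAL RESULTS

**Proof of Proposition 1.** Each annotator is careless with probability $\varepsilon$. A careless annotator marks invalid pairs independently with probability $\delta$, and a careful one marks none. Invalid pairs have working mean $\lambda=M\varepsilon\delta$. Put

$$t_0=\sqrt\lambda,\qquad t_k=\pi_\lambda(k)\ \ (1\le k\le m),\qquad y_k=k!/(M\varepsilon)^k,$$

and fix $c_k>(1-qy_k)_+$. The valid pairs form groups $G_0,\dots,G_m$ of sizes $\lceil c_kHt_k/q\rceil$. For $k<m$, exactly the careful annotators mark $G_k$, and its working mean solves $\pi_{\lambda_k}(m-k)=t_k$. Everyone marks $G_m$, and $\pi_{\lambda_m}(m)=t_m$.

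Let $H\to\infty$ and then $\delta\to0$. All of $t_k$, $t_{k+1}/t_k$ and $\lambda_k$ tend to zero. Hence the groups are valid and form a vanishing fraction of the table.

Condition on there being $k$ careless annotators. The p-values are then i.i.d. within each group, so their empirical distribution functions converge uniformly. An invalid p-value is at most $t_k$ with probability $\delta^k$ if $k\ge1$, and with probability $e^{\lambda}(t_0-t_1)$ if $k=0$. In both cases this is $(y_k+o(1))t_k$. All p-values in $G_k$ are at most $t_k$. Since $qy_k+c_k>1$, we get $\hat t\ge t_k$. The number of false selections is therefore $V\ge(y_k-o(1))Ht_k$.

Groups $G_j$ with $j>k$ have size $o(R)$. For $j<k$, pairs in $G_j$ have support at most $m-j-1$. By (F4) and (F1), their p-values have distribution function at most $\lambda_jt/t_j$. Thus $G_j$ contributes at most $(c_j\lambda_j+o(1))R=o(R)$ selections. It follows that

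$$\mathrm{FDP}\ge(1-o(1))\frac{V}{V+|G_k|}\ge\frac{qy_k}{qy_k+c_k}-o(1).$$

Average over $k$ and let $c_k\downarrow(1-qy_k)_+$ to obtain (1). The stated limit follows from $\Pr(J=k)\,y_k=(1-\varepsilon)^{m-k}(m)_k/M^k$. □

**Proof of Theorem 2.** Let $w_h$ be the weights, and let $R_h$ be the number of selections after setting $P_h=0$. Pair $h$ is selected exactly when $P_h\le qw_hR_h/H$, and then $R=R_h$. Given the counts, $R_h$ is independent of $P_h$. By (F4),

$$\mathrm{FDR}\le\frac qH\sum_{h\in\mathcal H_0}w_h\,\mathbb E\frac1{\pi_h(S_h)}.$$

It suffices to bound each expectation by $B_M$. This is trivial if $S_h=0$ almost surely. Otherwise, lowering $\lambda_h$ to $\lambda=\mathbb ES_h\le M$ only increases the expectation.

By (F1), $1/\pi_\lambda$ is log-convex and hence convex. Among sums of $M$ independent Bernoulli variables with a given mean, the binomial maximizes expectations of convex functions (Hoeffding, 1956). We may thus take $S_h\sim\mathrm{Bin}(M,\lambda/M)$.

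Let $X\sim\mathrm{Pois}(\lambda)$ and $Y\sim\mathrm{Pois}(M-\lambda)$ be independent, so that $\Pr(S_h=s)=\Pr(X=s)\Pr(Y=M-s)/f_M(M)$. Also,

$$\Pr(X\le s)\Pr(X\ge s)=\Pr(X=s)+\Pr(X<s)\Pr(X>s)\ge\Pr(X=s).$$

Therefore

$$\mathbb E\frac1{\pi_\lambda(S_h)}\le\sum_{s=0}^M\frac{\Pr(X\le s)\Pr(Y=M-s)}{f_M(M)}=\frac{\Pr(X+Y\le M)}{f_M(M)}=B_M,\tag{5}$$

because $f_M(M-k)/f_M(M)=(M)_k/M^k$. Proposition 1 with $m=M$ gives sharpness. □

**Remark 1.** For randomized binomial p-values, the corresponding expectation is at most $\sum_{s=0}^M\Pr(S=s)/\Pr(S\ge s)\le M+1$. The proof of Proposition 1 applies with binomial tails and $y_k=1/(\binom Mk\varepsilon^k)$. It shows that $M+1$ is sharp.

**Proof of Theorem 3, bounds (2) and the all-invalid case.** Since $R=H\hat t/q$ and $\hat t\le q$,

$$\mathrm{FDP}\le\min\{1,qZ\},\qquad Z:=\sup_{0<t\le q}\frac{\#\{h\in\mathcal H_0:P_h\le t\}}{Ht}\le Z(P).\tag{6}$$

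By (F2), Lemma 6 applies with $\mu_b=M_b$, $\beta=1$ and $\kappa=1/2$. With Theorem 2, this gives the upper bound in (2). If all pairs are invalid, any selection forces $Z\ge1/q$, which has probability at most $4q$.

For the lower bound, let $n=\lfloor\min\{\sqrt M,L\}\rfloor$. Letting $\varepsilon\to0$ in (1) gives $W_M(q)\ge q$, so we may assume $n\ge12$. In Proposition 7 take

$$\lambda=nq^{3/n}\le n/20,\quad s_0=n,\quad s_1=n+1,\quad s_2=n+\lfloor n/6\rfloor,\quad C=\lfloor1/(4t_n)\rfloor.$$

Then $t_n\le\lambda^n/n!\le e^nq^3\le q^2$. For $s\ge n$, (F1) gives $t_{s+1}\le t_s/2$, and so $t_s\le2f_\lambda(s)$. Further,

$$Ct_{s_2}\ge\frac{f_\lambda(s_2)}{16f_\lambda(n)}\ge\frac1{16}\Big(\frac\lambda{2n}\Big)^{n/6}\ge\frac{q^{2/3}}{16}\ge2q.$$

The hypotheses of Proposition 7 therefore hold. By (F3), $C\Pr(N\ge n)\le1/2$. For $s\le s_2$,

$$\frac{\Pr(N=s)}{f_\lambda(s)}=\frac{(M)_s}{M^s}\Big(1-\frac\lambda M\Big)^{M-s}e^\lambda\ge\Big(1-\frac{49}{72}\Big)e^{-\lambda^2/M}\ge\frac14.$$

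Hence (4) gives $W_M(q)\ge q\lfloor n/6\rfloor/32$. □

**Proof of Theorem 3, lower bound in (3).** Fix a small $q$ and set $C=\lfloor1/q\rfloor$. In (4), let $M\to\infty$, so that $\Pr(N=s)\to t_s-t_{s+1}$. Then let $\lambda\to\infty$. The mesh of $\{t_s\}$ tends to zero, so we can arrange $t_{s_0}\to3q/L$, $t_{s_1}\to q/L$ and $t_{s_2}\to3q/C$. The sum in (4) is a Riemann sum for $\int dt/t$. Thus

$$\sup_MW_M(q)\ge q(1-1/L)(1-3/L)\log\frac{C}{3L}=(1-o(1))qL.\qquad\square$$

**Proof of Theorem 3, upper bound in (3).** We follow the idea of Lemma 5, raising the support of one pair a vote at a time. Each new vote now displaces a ballot. We show that the displacements have a total cost of $O(1)$, against a main term of size $L$.

Fix $K\ge1$, $r>2$ and $\varepsilon\in(0,1/3)$, and put $c=K+2$. Let $q\to0$. Implied constants depend only on $K,r,\varepsilon$.

**Step 0 (far pairs).** For an invalid $h$ with panel size $m$, put

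$$n_h=\lceil\lambda_h+K\sqrt m\rceil,\qquad\tau_h=\pi_h(n_h).$$

Call $h$ *tame* if $\tau_h\le q$. If $\lambda_h\ge\eta m$ for a fixed $\eta>0$, then $\lambda_h\ge\eta$ and $n_h\le\lambda_h+K\sqrt{\lambda_h/\eta}+1$. By the central limit theorem and compactness, $\tau_h$ is then bounded away from zero. Hence $\lambda_h/m=o(1)$ uniformly over tame pairs. In particular, each tame pair has $n_h\le m/2$ or $m=O(1)$.

Add independent marks so that each tame pair is marked with probability exactly $\lambda_h/m$. This can only increase the statistic $Z$ in (6).

Call an invalid $h$ *far* if $P_h<\tau_h$. Let $Z_{\rm far}=Z(Q)$, where $Q_h=P_h$ for far pairs and $Q_h=\infty$ otherwise. Apply Lemma 6 with Poisson means $\theta m$, where $\theta=1-1/(2\sqrt m)$. Here $\kappa$ is an absolute positive constant. Being far requires support $s\ge n_h$, where

$$f_{\theta\lambda_h}(s)/f_{\lambda_h}(s)\le e^{-(1-\theta)(s-\lambda_h)}\le e^{-K/2}.$$

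So we may take $\beta=e^{-K/2}$. For an absolute constant $C_0$,

$$\Pr(Z_{\rm far}\ge z)\le C_0e^{-K/2}/z.\tag{7}$$

**Step 1 (smoothing).** Let $\varphi(u)=\min\{1,u^{-r}\}$ and

$$Y_t=\frac1{Ht}\sum_{g\text{ tame}}\varphi\big((P_g\vee\tau_g)/t\big),\qquad0<t\le q.$$

Then $Z\le\sup_tY_t+Z_{\rm far}$.

For tame $g$, let $T_g$ be a set of $S_g\wedge n_g$ of its voters, and let $\vartheta_g=\pi_g(n_g+1)/\pi_g(n_g)$. By (F1), deleting a set $D$ of ballots multiplies the term of $g$ by at least $\vartheta_g^{\,r|D\cap T_g|}$. For $X\sim\mathrm{Pois}(\lambda_g)$, (F1) also gives

$$|T_g|(1-\vartheta_g)\le n_g(1-\vartheta_g)=\mathbb E[X-\lambda_g\mid X\ge n_g]\le n_g-\lambda_g+\frac{\lambda_g}{n_g+1-\lambda_g}\le c\sqrt m.\tag{8}$$

**Step 2 (deletion rarely destroys the statistic).** Call a tame $h$ *active* if $\tau_h\le P_h\le\sqrt q$. By (F2), almost surely $\lambda_h-1<S_h<n_h$ for such pairs. Draw a uniform set $D_h$ of $(n_h\wedge m)-S_h\le c\sqrt m$ ballots from those in its batch that do not mark $h$. Let $Y_t^h$ be $Y_t$ after deleting $D_h$.

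We claim that there is $A=O(1)$, with $A\ge1$, such that for any fixed data and $t$, the active pairs with $Y_t^h<Y_t/A$ contribute at most $\varepsilon Y_t$ to $Y_t$, in expectation over the $D_h$.

Work within one batch. Let $a_g$ be its terms in $Y_t$, and put $\Phi(D)=\sum_ga_g\vartheta_g^{\,r|D\cap T_g|}$ and $\Phi=\Phi(\varnothing)$. Since other batches are unaffected, it suffices to show

$$\sum_{h\text{ active}}a_h\Pr\{\Phi(D_h)<\Phi/A\}\le\varepsilon\Phi.\tag{9}$$

Call $g$ *heavy* if $|T_g|>2c\sqrt m$, and *light* otherwise.

For heavy $g$, (8) gives $\vartheta_g\ge1/2$, so $\log(1/\vartheta_g)\le2(1-\vartheta_g)$. Each ballot lies in $D_h$ with probability $O(m^{-1/2})$. Hence $\mathbb E[r|D_h\cap T_g|\log(1/\vartheta_g)]=O(1)$. If heavy pairs have total weight above $\varepsilon\Phi/2$, Jensen's and Markov's inequalities make every probability in (9) at most $\varepsilon/2$ for large $A$. If not, their weight is already at most $\varepsilon\Phi/2$. In either case, heavy $h$ contribute at most $\varepsilon\Phi/2$ to (9).

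For light $h$ and $m$ above a constant, enlarge $D_h$ at random to $\lceil c\sqrt m\rceil$ non-voters. This only increases the probability in (9). Let $D$ be a uniform set of that size from the whole panel. It misses $T_h$ with probability at least a constant $\rho>0$, so

$$\Pr(D_h\in\cdot)\le\rho^{-1}\Pr(D\in\cdot\,,\ D\cap T_h=\varnothing).$$

For bounded $m$, the same holds with $D$ uniform over all subsets. Since $\sum_{h:D\cap T_h=\varnothing}a_h\le\Phi(D)$, light pairs contribute at most

$$\rho^{-1}\,\mathbb E[\Phi(D);\ \Phi(D)<\Phi/A]\le\Phi/(\rho A).$$

This proves (9) for large $A$.

**Step 3 (reduction to one pair).** For $z\ge1$, let $\sigma_z=\max\{t\le q:Y_t\ge z\}$, with $\max\varnothing=0$. Put

$$\sigma_z^h=\sigma_z\wedge\max\{t\le q:AY_t^h\ge z\},\qquad\psi_v(t)=\varphi(v/t)/t,\quad\psi_v(0)=0.$$

Because $\varphi(u)=\int_1^\infty\mathbb 1\{u\le\xi\}\,r\xi^{-r-1}d\xi$, far pairs contribute at most $2Z_{\rm far}$ to any $Y_t$. Pairs with $P_h>\sqrt q$ contribute at most $q^{r/2-1}\le\varepsilon$.

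Apply Step 2 at $t=\sigma_z$, noting that $Y^h_{\sigma_z}\ge Y_{\sigma_z}/A$ implies $\sigma_z^h=\sigma_z$. On the event $\{\sigma_z>0,\ 2Z_{\rm far}\le\varepsilon z\}$, we obtain

$$(1-3\varepsilon)z\le\frac1H\sum_{h\text{ active}}\mathbb E_{D_h}\psi_{P_h}(\sigma_z^h).$$

Divide by $z$, integrate over $[1,1/q]$, and use (7). This gives

$$\mathbb E\min\{Z,1/q\}\le2+\frac{\max_hI_h}{1-3\varepsilon}+\Big(1+\frac2\varepsilon\Big)C_0e^{-K/2}L,\tag{10}$$

where

$$I_h:=\mathbb E\Big[\mathbb 1\{h\text{ active}\}\int_1^{1/q}\psi_{P_h}(\sigma_z^h)\frac{dz}z\Big].$$

**Step 4 (raising the support).** Fix a tame $h$. Its active p-values lie in $[v_0,\sqrt q]$, where $v_0=\tau_h\vee\pi_h(m+1)$. By (F3), their density is at most $1+o(1)$. Let $s(v)$ be the support corresponding to $P_h=v$.

Couple the conditional laws given $P_h=v$ as follows. Draw i.i.d. ballots $y_1,\dots,y_m$ conditioned to mark $h$, and i.i.d. ballots $x_1,\dots,x_m$ conditioned not to. At $s=s(v)$, use the panel $(y_1,\dots,y_s,x_{s+1},\dots,x_m)$, and let $D_h$ consist of positions $s+1,\dots,n_h\wedge m$. Keep all other randomness fixed. Define

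$$G_t(v)=\int_1^{1/q}\mathbb 1\{\sigma_z^h\ge t\}\frac{dz}z.$$

This equals $\log\min\{\max_{t\le u\le q}Y_u,\ A\max_{t\le u\le q}Y_u^h\}$, clipped to $[0,L]$.

Move from $v$ to $v'<v$, replacing $j=s(v')-s(v)$ ballots. Each $Y_u^h$ can only increase, and always $Y_u\ge Y_u^h$. So $G_t$ drops by at most $\log A$.

Let $y$ be the fraction of $Y_u$ that survives deletion of the replaced ballots, at the maximizing $u$ in state $v$. The drop is also at most $\log(1/y)$. It is therefore at most

$$\min\{\log A,\log(1/y)\}\le(1+\log A)(1-y).$$

By exchangeability, given the unordered panel at $v$, each ballot not marking $h$ is replaced with probability $j/(m-s(v))=O(j/m)$. The term of a pair $g$ loses at most a fraction $r(1-\vartheta_g)$ per deleted member of $T_g$. By (8), $\mathbb E(1-y)=O(j/\sqrt m)$, and hence

$$\mathbb E\big(G_t(v)-G_t(v')\big)_+=O\Big(\frac{s(v')-s(v)}{\sqrt m}\Big).\tag{11}$$

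**Step 5 (integration).** By the density bound and Fubini's theorem,

$$I_h\le(1+o(1))\,\mathbb E\int_0^q\!\!\int_{v_0}^{\sqrt q}\psi_v'(t)\,G_t(v)\,dv\,dt,\qquad\psi_v'(t)=\begin{cases}(r-1)t^{r-2}v^{-r},&t<v,\\-t^{-2},&t>v.\end{cases}$$

The range $t<v_0$ contributes at most $L/(r-1)$. For $t\ge v_0$, let $U$ be uniform on $(0,1)$ and let $\Xi$ independently have density $(r-1)\xi^{-r}$ on $[1,\infty)$. The expected inner integral equals

$$\frac1t\,\mathbb E\big[G_t(\Xi t)\mathbb 1\{\Xi t\le\sqrt q\}-G_t(Ut)\mathbb 1\{Ut\ge v_0\}\big].$$

The event $Ut<v_0$ contributes at most $L\int_{v_0}^\infty v_0t^{-2}dt=L$. On $\Xi t>\sqrt q$ the integrand is nonpositive.

On the remaining event, apply (11). The function $s(\cdot)$ has at most $c\sqrt m$ unit jumps in $(v_0,\sqrt q)$. A jump at $w$ receives total weight

$$\int_0^\infty\Pr(Ut<w<\Xi t)\frac{dt}t=\mathbb E\log(\Xi/U)\le2.$$

This part is therefore $O(1)$. Hence $I_h\le(1+o(1))\,rL/(r-1)$, uniformly over instances.

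Substituting into (10) and using (6),

$$\limsup_{q\to0}\ \sup_M\frac{W_M(q)}{qL}\le\frac{r}{(r-1)(1-3\varepsilon)}+\Big(1+\frac2\varepsilon\Big)C_0e^{-K/2}.$$

Let $K\to\infty$, then $\varepsilon\to0$ and $r\to\infty$. □

**Proof of Theorem 4.** With a Poisson panel, an invalid $S_h$ is Poisson with mean at most $\lambda_h$. So $P_h$ is super-uniform, and Part I follows by summing Lemma 5 over $\mathcal H_0$.

For Part II, fix an invalid $h$. The law of its own panel size is at most $1/\Pr\{\mathrm{Pois}(\mu)\in I\}$ times the Poisson law. Lemma 5 does not require the other panels to be Poisson. Hence $h$ contributes at most $q/(H\Pr\{\mathrm{Pois}(\mu)\in I\})$ to the FDR.

For $\mu=M$ and $I=\{0,\dots,M\}$, the factor two follows from (F2). For $N\sim\mathrm{Pois}(M)$, we have $\mathbb E(M-N)_+=Mf_M(M)$. By (5), $\Pr(N\le M)=B_Mf_M(M)$, so $M/B_M$ ballots are discarded on average.

For the upper bound in Part III, take $\mu=M$ and $I=\{M-d,\dots,M\}$. Since $f_M(M)\ge1/(e\sqrt M)$ and $(M)_k/M^k\ge1/2$ for $k\le\sqrt M$,

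$$\Pr\{\mathrm{Pois}(M)\in I\}\ge\frac{d+1}{2e\sqrt M}.$$

For the lower bound, some retained size $m\ge M-d$ has probability at least $1/(d+1)$. Use the instances of Proposition 1 for this $m$. For $k\le\sqrt M/4$, we have $(m)_k/M^k\ge1-k(d+k)/M\ge1/2$. The worst case of $\mathrm{FDR}/q$ is therefore at least $\sqrt M/(8(d+1))$. □
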